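# The Asymptotic Value of a Table Lookup in Angle Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

The KS2 kernel of Lu, Xiao and Ishikawa tests an angle in $\mathbb R^d$ by adding $L$ numbers, one from each of $L$ tables with $m$ entries. Its accuracy is governed by a reference angle, and its tables occupy orthogonal blocks of dimension $d'=d/L$. We determine how small the reference angle can be when the tables are arbitrary. In the limit $L\to\infty$ followed by $m\to\infty$, with a bounded number of bits per dimension, the best tables perform like an unstructured codebook of $(\eta m)^L$ vectors, where

$$\eta=\operatorname{erf}\!\Big(\frac{(\ln m)^{3/2}}{2d'}\Big)+o(1).$$

The converse assumes nothing about the tables or the encoder. Independent Gaussian tables attain the limit when the reference vector is found by exhaustive search, while the block structures of KS2 have $\eta=O(1/\sqrt{\ln m})$. In the same limit, the formula also gives the optimal redundancy per codebook of additive quantizers, or sparse regression codes, for the standard Gaussian source.

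## 1 Introduction

Similarity search spends much of its time deciding whether two vectors form a small angle. Fast implementations replace the inner product by table lookups. The query is projected once onto a stored collection of vectors, and each data vector records which projections to add. This routine underlies product quantization (Jégou et al., 2011) and the routing tests PEOs and KS2 for similarity graphs (Lu et al., 2024; 2026).

Lu et al. (2026) show that the accuracy of their kernel depends on a configuration $S\subset\mathbb S^{d-1}$ only through the *reference angle*, the angle between a randomly rotated data vector and its closest point in $S$. They therefore seek configurations with a large value of

$$J(S)=\mathbb E_{v\sim\mathrm{Unif}(\mathbb S^{d-1})}\Big[\max_{u\in S}\langle u,v\rangle\Big].$$

To evaluate the kernel with $L$ lookups, they concatenate sub-vectors from $L$ orthogonal blocks. The query routine, however, only needs each point of $S$ to be proportional to a sum of $L$ table entries. This leads to the following problem.

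**Problem 1.1 (Best configuration for a given lookup routine).** How large can $J(S)$ be if $S$ consists of the normalized sums of one vector from each of $L$ tables of $m$ vectors in $\mathbb R^d$?

The classical limit uses only the number of sums. Throughout, entropy $\mathsf H$ is measured in nats.

**Lemma 1.2** (Shannon, 1959). *If $x\sim\mathcal N(0,I_d)$ and $\hat x$ is a function of a discrete random variable $Y$, then $\mathsf H(Y)\ge\frac d2\ln\big(d/\mathbb E\|x-\hat x\|^2\big)$.*

This bound values each lookup at $\ln m$ nats. It does not tell us whether sums of table entries can deliver that much. Our answer rests on two observations. (1) An entry cannot explain much more than $\ln m$ nats when it is used alone. In a nearly optimal configuration, erasing it from the full sum cannot cost much less than $\ln m$ nats. (2) These two constraints confine the inner product of the entry with the quantization error to a short interval. The loss per lookup is the negative logarithm of the Gaussian mass of that interval.

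Our contributions concern the limit $L\to\infty$ followed by $m\to\infty$, with $d=Ld'$ and $(\ln m)/d'$ bounded.

(1) If $(\ln m)^{3/2}/d'\to a$, every choice of tables asymptotically loses at least $-\ln\operatorname{erf}(a/2)$ nats per lookup (Sec. 4).

(2) Gaussian tables with exhaustive search match this constant, so it is exact (Theorem 3.2 and Sec. 5).

(3) The block configurations of KS2 lose at least $\frac12\ln\ln m-O(1)$ nats per lookup. The optimal loss stays bounded if and only if $d'=O((\ln m)^{3/2})$. The optimal loss also limits all unbiased lookup kernels, including those whose tables depend nonlinearly on the query (Sec. 6).

## 2 Related Work

The kernel studied here is due to Lu et al. (2026). It develops the projection techniques of Pham (2021) and Lu et al. (2024), and it contains the estimator of RaBitQ (Gao and Long, 2024) as a special case. Block configurations have recently been analyzed by Ann et al. (2026) and Liberty et al. (2026). Their logarithmic loss is the analogue of the $\frac12\ln n$ redundancy of source codes of block length $n$ (Zhang et al., 1997).

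Sums of unrestricted tables are called additive quantizers in vector search (Babenko and Lempitsky, 2014) and sparse regression codes in information theory. The latter literature is the closest to our work. With optimal encoding and $m$ a sufficiently large power of $L$, Gaussian tables approach Shannon's bound (Venkataramanan et al., 2014a; Venkataramanan and Tatikonda, 2017). A greedy encoder has distortion gap $O(\ln\ln m/\ln m)$ at a fixed rate (Venkataramanan et al., 2014b), which amounts to $O(\ln\ln m)$ nats per lookup. Reeves and Venkataramanan (2026) generalize the construction and give finite-length bounds. We are not aware of a published result that determines the optimal loss per table.

We borrow several techniques. The construction uses a truncated second moment, as do Coja-Oghlan and Zdeborová (2012) and Venkataramanan and Tatikonda (2017), followed by concentration as in Frieze (1990). The counting of scales in Lemma 4.1 adapts a lemma of Goemans on geometrically decreasing subset sums (see Radzik, 1992). The back-substitution in Appendix B.2 is a quantitative form of an argument of Odlyzko (1988).

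## 3 Lookup Configurations and Their Loss

Let $d=Ld'$ with $d'$ an integer, and write $\ell=\ln m$. A *table system* is a family $U=(u_{ij})_{i\in[L],j\in[m]}$ of vectors in $\mathbb R^d$. For a word $s\in[m]^L$, put

$$M(s)=\sum_{i=1}^Lu_{i,s_i},\qquad S_U=\{M(s)/\|M(s)\|:M(s)\ne0\}.$$

We assume that $S_U$ is nonempty. Let $H$ be a uniformly random rotation, and let $M(s)$ be the sum closest in angle to $Hv$. The kernel of Lu et al. (2026) for $S=S_U$ is

$$K^2_S(q,v)=\frac{1}{\langle Hv,M(s)\rangle}\sum_{i=1}^L\langle Hq,u_{i,s_i}\rangle .$$

For every $U$, it needs $L$ lookups and one stored scalar. Suppose that $q$ and $v$ form the angle $\phi$. By their analysis, conditionally on the reference angle $\psi$, the kernel is distributed as $\cos\phi+W\sin\phi\tan\psi$, where $W$ is a coordinate of a uniform point on $\mathbb S^{d-2}$. In high dimension, $\cos\psi$ concentrates at $J(S_U)$.

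**Definition 3.1.** The *loss per lookup* of $U$ and the *optimal loss* are

$$\lambda(U)=\ell-\frac{d'}2\ln\frac1{1-J(S_U)^2},\qquad \lambda^*(m,d')=\liminf_{L\to\infty}\,\inf_U\lambda(U).$$

Thus $U$ has the accuracy that Shannon's bound assigns to $(e^{-\lambda(U)}m)^L$ vectors. Recall that $\operatorname{erf}(t)=\frac2{\sqrt\pi}\int_0^te^{-y^2}dy$.

**Theorem 3.2.** *Fix $R_0>0$. As $m\to\infty$, uniformly over integers $d'\ge\ell/R_0$,*

$$e^{-\lambda^*(m,d')}=\operatorname{erf}\!\Big(\frac{\ell^{3/2}}{2d'}\Big)+o(1).$$

*The same holds if $1-J(S_U)^2$ is replaced in Definition 3.1 by the quantization error $\frac1d\mathbb E\min_s\|x-M(s)\|^2$, where $x\sim\mathcal N(0,I_d)$.*

Remarks. (1) **(Critical block dimension)** The loss tends to zero when $d'\ll\ell^{3/2}$ and to infinity when $d'\gg\ell^{3/2}$. At the transition, a data vector stores $\Theta(d/\sqrt\ell)=o(d)$ bits of table addresses.

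(2) **(The parameters of KS2)** Lu et al. use $m=256$ and find $d'\approx16$ best in their experiments. Here $\ell^{3/2}\approx13$, so these parameters lie in the transition. The formula evaluates to about $0.44$, or $1.2$ lost bits out of $8$. This is only indicative, since we do not bound the $o(1)$ term at $m=256$.

## 4 Analysis of Arbitrary Tables

All proofs are in Appendix B. We first remove the normalization of the sums.

**Lemma 4.1.** *Fix $m$ and $d'$. For every $U$ there is a scalar $c$ such that, for $x\sim\mathcal N(0,I_d)$,*

$$\tfrac1d\,\mathbb E\min_s\|x-cM(s)\|^2\le1-J(S_U)^2+o(1),$$

*where $o(1)\to0$ as $L\to\infty$, uniformly in $U$.*

It therefore suffices to bound the loss of quantizers.

**Proposition 4.2.** *Consider a sequence of table systems and encoders $s=s(x)$ with $m\to\infty$, $L\to\infty$ and $\ell^{3/2}/d'\to a\in[0,\infty)$. Put*

$$D=\tfrac1d\mathbb E\|x-M(s)\|^2,\qquad g=\ell-\tfrac{d'}2\ln\tfrac1D .$$

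*Then $\liminf g\ge-\ln\operatorname{erf}(a/2)$, where $-\ln0=\infty$.*

In the rest of this section, asymptotic notation refers to this sequence. Passing to a subsequence, we may assume that $g$ is bounded above. Write $M=M(s)$ and $z=x-M$. Multiplying all entries by the least-squares regression matrix of $x$ on $M$ does not increase $g$, so we may also assume $\mathbb E[zM^\top]=0$.

Let $Q$ be the law of $(s,z)$. Let $P$ be the law under which $s$ is uniform and $z\sim\mathcal N(0,DI_d)$ is independent of $s$. Since $s$ is a function of $x$, the differential entropy of $z$ given $s$ equals $\frac d2\ln(2\pi e)-\mathsf H(s)$. Hence

$$\mathrm{KL}(Q\|P)=gL.\tag{1}$$

In particular, $g\ge0$ and

$$1-D\le\ln\tfrac1D\le\frac{2\ell}{d'}=\frac{2a+o(1)}{\sqrt\ell},\qquad \mathbb E\|M\|^2=(1-D)d\le2L\ell.\tag{2}$$

The main difficulty is that the tables may contain very long entries that cancel in the selected sums. The next lemma removes this effect. Put $\kappa=\ell^{1/20}$, and let $\Pi_N$ denote the orthogonal projection onto a subspace $N$.

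**Lemma 4.3.** *There are a subspace $N$ and a set of entries, called light, such that the vectors $w_{ij}=\Pi_{N^\perp}u_{ij}$ satisfy the following.*

*(1) $\mathbb E\|\Pi_NM\|^2=o(L\sqrt\ell)$.*

*(2) The expected number of $i$ for which $(i,s_i)$ is not light is $o(L)$.*

*(3) Light entries have $\|w_{ij}\|^2\le2\kappa\ell$, and $\frac1m\sum_{(i,j)\text{ light}}w_{ij}w_{ij}^\top\preceq2\kappa^{-3}I$.*

Write $w_i=w_{i,s_i}$ and $w_B=\sum_{i\in B}w_i$. Call the index $i$ light if $(i,s_i)$ is light. The selected vectors are nearly orthogonal in the following sense.

**Lemma 4.4.** *With probability $1-o(1)$, the word $s$ has both of the following properties.*

*(1) Every set of light indices contains, after deleting $o(L)$ of them, a chain. A chain is an ordered set $Y$ of light indices such that*

$$\Big|\,\|w_Y\|^2-\sum_{i\in Y}\|w_i\|^2\Big|\le4L\sqrt{\ell/\kappa}$$

*and the projection of each $w_i$, $i\in Y$, onto the span of its predecessors has length at most $1$.*

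*(2) All but $o(L)$ indices $i$ satisfy $|\langle w_i,w_{[L]\setminus\{i\}}\rangle|\le2\kappa^{-1/4}\sqrt\ell$.*

We can now state the interval described in Sec. 1. Put $y_i=\langle z,w_i\rangle+\|w_i\|^2/2$.

**Lemma 4.5.** *Fix $\delta\in(0,1/2)$. All but an expected $o(L)$ indices satisfy*

$$\|w_i\|^2\ge2(1-\delta)\ell\qquad\text{and}\qquad D\ell-\delta\sqrt\ell\le y_i\le\ell+\delta\sqrt\ell .$$

Remark. **(Origin of the constant)** By (2), the interval has length at most about $2a\sqrt\ell$. Under $P$, the standard deviation of $y_i$ given $s$ is at least about $\sqrt{2\ell}$. The interval thus has probability at most about $\operatorname{erf}(a/2)$, and by (1) the quantizer pays for this once per table.

## 5 Construction and Complexity

**Proposition 5.1.** *Let $m\to\infty$ with $\ell/d'$ bounded and $\ell^{3/2}/d'\to a\in(0,\infty]$, and fix $b\in(0,a)$. For each large $m$ and all sufficiently large $L$, some realization $U$ of independent standard Gaussian entries satisfies*

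$$\lambda(U)\le-\ln\operatorname{erf}(b/2)+o(1),$$

*where $o(1)\to0$ as $m\to\infty$. After rescaling the entries, the same bound is attained for the quantization error.*

Remarks. (1) **(Query phase)** The cost per data vector is the same as in KS2. Filling the tables for a query costs $O(mLd)$ instead of $O(md)$, because the entries have full dimension.

(2) **(Indexing phase)** The reference vector is the best of $m^L$ sums. We do not give an efficient algorithm for finding it.

## 6 Applications to Angle Testing

### 6.1 The configurations of KS2

Call $U$ a *block configuration* if the tables lie in mutually orthogonal subspaces of dimension $d'$ and all entries have length $1/\sqrt L$. This includes $S_{\rm sym}$, $S_{\rm pol}$ and $S_{\rm ran}$ of Lu et al. (2026).

**Proposition 6.1.** *If $m\to\infty$ with $\ell/d'$ bounded, every block configuration has $\lambda(U)\ge\frac12\ln\ell-O(1)$.*

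Hence, when $d'=O(\ell^{3/2})$, no arrangement of the sub-vectors inside the blocks reaches the bounded loss of Theorem 3.2.

### 6.2 General lookup kernels

A *lookup kernel* has the form $K(q,v)=\alpha(v)\sum_{i=1}^LT_{i,s_i(v)}(q)$ with $s_i(v)\in[m]$. The functions $\alpha$, $s_i$ and $T_{ij}$ are measurable and may depend on shared randomness, and each $T_{ij}$ is square integrable on the sphere. The kernel is *unbiased* if $\mathbb EK(q,v)=\langle q,v\rangle$ for all unit vectors $q,v$.

**Corollary 6.2.** *Fix $m$ and $d'$. For independent uniform unit vectors $q,v$, every sequence of unbiased lookup kernels satisfies*

$$\liminf_{L\to\infty}\ d\cdot\mathbb E\big(K(q,v)-\langle q,v\rangle\big)^2\ \ge\ \frac1{(e^{-\lambda^*(m,d')}m)^{2/d'}-1}.$$

## 7 Conclusions

For many large tables at a bounded rate, a table with $m$ entries is worth $m\big(\operatorname{erf}((\ln m)^{3/2}/(2d'))+o(1)\big)$ entries of an ideal code. This is the limit of what can be gained by redesigning the projection vectors of KS2 while keeping its lookup routine. We leave open whether an efficient encoder attains the constant, and how fast the optimal loss grows when $d'\gg(\ln m)^{3/2}$.

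## Appendix A: Notation and Standard Facts

We write $h(t)=-t\ln t-(1-t)\ln(1-t)$ and use the following facts.

**(A1)** For every event $\mathcal E$, $Q(\mathcal E)\ln(1/P(\mathcal E))\le\mathrm{KL}(Q\|P)+\ln2$. In the setting of Sec. 4, an event with $P$-probability $e^{-\omega(L)}$ therefore has $Q$-probability $o(1)$.

**(A2)** A sum of independent indicators with mean at most $\mu$ reaches $k>\mu$ with probability at most $(e\mu/k)^k$.

**(A3)** A 1-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2/2}$ for all real $t$.

**(A4)** If $G\sim\mathcal N(0,I_n)$, then $\Pr[\|G\|^2\le n-2\sqrt{nt}]\le e^{-t}$ (Laurent and Massart, 2000).

**(A5)** Let $\xi\in\mathbb R^r$ satisfy $\mathbb E\|\xi\|^2=yDr$. The relative entropy of $\xi$ with respect to $\mathcal N(0,DI_r)$ is at least $\frac r2(y-1-\ln y)$. It is also at least $\|\mathbb E\xi\|^2/(2D)$.

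## Appendix B: Proofs

### B.1 Proof of Lemma 4.1

Put $n=Lm$ and $J=J(S_U)\ge0$. Each sum is the image of a vector in $\{0,1\}^n$ under a fixed linear map. By Cramer's rule, any $n+1$ sums satisfy a nontrivial integer relation with coefficients of absolute value at most $n!$. So there cannot be $n+1$ nonzero sums whose norms decrease by a factor of at least $(n+1)!$ at each step, since the first nonzero term of the relation would outweigh the others.

The nonzero norms are therefore covered by $n$ intervals of ratio $(n+1)!$. Subdividing, we split the nonzero sums into $\mathrm{poly}(L)$ classes, within each of which norms differ by a factor of at most $1+1/L$.

For a class $\mathcal C$, the function $F_{\mathcal C}(x)=\max_{M\in\mathcal C}\langle x,M\rangle/\|M\|$ is 1-Lipschitz. Also $\mathbb E\max_{\mathcal C}F_{\mathcal C}=J\,\mathbb E\|x\|$. By (A3), some class has $\mathbb EF_{\mathcal C}\ge J\sqrt d-O(\sqrt{\ln L})$. Rescale so that its norms are $J\sqrt d\,(1+O(1/L))$. Quantizing with this class gives mean squared error at most $d-2J^2d+J^2d+o(d)$. ∎

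### B.2 Proof of Lemma 4.3

Let $V$ be a fixed subspace of dimension $r$, and write $\mathbb E\|\Pi_Vz\|^2=yDr$. For $y\le1$ we have $y-1-\ln y\ge(1-y)^2/2$, so (1) and (A5) give $1-y\le2\sqrt{gL/r}$. Since $\mathbb E[zM^\top]=0$,

$$\mathbb E\|\Pi_VM\|^2=r-yDr\le(1-D)r+2\sqrt{gLr}.\tag{3}$$

**Claim.** *Suppose that $\mathbb E\|\Pi_VM\|^2\le\beta L$ with $\beta>0$. There is a subspace $N_0\subset V$ of dimension at most $\kappa L$ such that the expected number of $i$ with $\operatorname{dist}(\Pi_Vu_{i,s_i},N_0)^2>\kappa\beta$ is $o(L)$.*

**Proof of Claim.** In this proof all entries are projected onto $V$. Put $\rho=\sqrt{\kappa\beta}$. For a subspace $E\subset V$, let

$$\mu(E)=\tfrac1m\#\{(i,j):\operatorname{dist}(u_{ij},E)\le\rho\}\in[0,L].$$

Choose $N_0$ to maximize $\mu(E)-\dim E/\kappa$. Then $\dim N_0\le\kappa L$, and adding $k$ dimensions to $N_0$ raises $\mu$ by at most $k/\kappa$. Call an entry *far* if its distance from $N_0$ exceeds $\rho$.

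Fix an integer $T\ge2$ and $\epsilon>0$. Form an $L\times T$ array by placing $s_i$ at a uniformly random position $\tau_i$ of row $i$ and filling the other cells with independent uniform elements of $[m]$. A cell of row $i$ that contains $j$ represents $u_{ij}$. Under $P$, all cells are independent and uniform, and $\tau$ is uniform and independent of the array. By (1) and data processing, under $Q$ we have

$$\mathsf H(\tau\mid\text{array})\ge L\ln T-gL.\tag{4}$$

Scan the array in a fixed order. Declare a cell a *pivot* if its vector is at distance more than $\rho$ from the span of $N_0$ and the earlier pivots. Every other cell is within $\rho$ of the span of $N_0$ and all pivots.

We first show that few far cells fail to be pivots. Fix a set $\mathcal I$ of cells and condition on their contents. Consider the cells outside $\mathcal I$ that are far but lie within $\rho$ of the span of $N_0$ and $\mathcal I$. Under $P$, their number is a sum of independent indicators. By the choice of $N_0$, its mean is at most $T\cdot TL/\kappa$. By (A2) and a union bound, the probability that this number reaches $\epsilon L$ for some $\mathcal I$ is at most

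$$2^{TL}\big(eT^2/(\kappa\epsilon)\big)^{\epsilon L}=e^{-\omega(L)}.$$

By (A1), with $Q$-probability $1-o(1)$ fewer than $\epsilon L$ far cells are not pivots.

Let $Y$ be the set of rows whose selected cell $(i,\tau_i)$ is a pivot. We describe $\tau$ to someone who knows the array. First give $Y$ and $(\tau_i)_{i\notin Y}$. Then decide which pivots are selected, going from the last pivot to the first.

Let $\nu$ be the unit Gram–Schmidt vector of the current pivot, orthogonal to $N_0$ and to the earlier pivots. The contributions to $\langle\nu,M\rangle$ of non-pivots and of later pivots are known, and earlier pivots contribute zero. So $\langle\nu,M\rangle$ has two possible values, which differ by more than $\rho$. Guess the one of smaller absolute value. A wrong guess implies $|\langle\nu,M\rangle|>\rho/2$.

The vectors $\nu$ are orthonormal and lie in $V$. Hence the expected number of wrong guesses is at most $4\beta L/\rho^2=4L/\kappa$. We include the set of wrong guesses in the description, so that each is corrected when it occurs. This gives

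$$\mathsf H(\tau\mid\text{array})\le L\ln2+(L-\mathbb E|Y|)\ln T+TL\,h\big(4/(T\kappa)\big).$$

Together with (4), it follows that $\mathbb E|Y|\le(g+\ln2+o(1))L/\ln T$. The expected number of selected far entries is at most $\mathbb E|Y|+\epsilon L+o(L)$. Since $T$ and $\epsilon$ are arbitrary, the claim follows. ∎

We apply the claim twice. First take the whole space and $\beta=2\ell$, which is allowed by (2). We obtain a subspace $N_1$. Call an entry *short* if $\|\Pi_{N_1^\perp}u_{ij}\|^2\le2\kappa\ell$. Consider the quadratic form $\xi\mapsto\frac1m\sum_{\text{short}}\langle u_{ij},\xi\rangle^2$ on $N_1^\perp$. Its trace is at most $2\kappa L\ell$. Let $V$ be the span of its eigenvectors with eigenvalue above $\kappa^{-3}$. Then $\dim V\le2\kappa^4L\ell$, so (2) and (3) give $\mathbb E\|\Pi_VM\|^2=O(\kappa^4L\sqrt\ell)$.

Next apply the claim to $V$ with $\beta=C\kappa^4\sqrt\ell$, for a suitable constant $C$. We obtain $N_2\subset V$. Let $V'$ be the orthogonal complement of $N_2$ in $V$. Call an entry *light* if it is short and $\|\Pi_{V'}u_{ij}\|^2\le\kappa\beta$. Statement (2) follows from the two applications of the claim.

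The form $\xi\mapsto\frac1m\sum_{\text{light}}\langle u_{ij},\xi\rangle^2$ has trace at most $\kappa\beta L$ on $V'$. Let $N_3\subset V'$ be the span of its eigenvectors with eigenvalue above $\kappa^{-3}$, and put $N=N_1\oplus N_2\oplus N_3$. Then $\dim N=O(\kappa^8L\sqrt\ell)$. By (3),

$$\mathbb E\|\Pi_NM\|^2=O(\kappa^8L+\kappa^4L\ell^{1/4})=o(L\sqrt\ell),$$

which is statement (1).

Finally, $N^\perp$ is the orthogonal sum of $(N_1\oplus V)^\perp$ and $V'\cap N_3^\perp$. On each of these two spaces, the form over light entries is at most $\kappa^{-3}\|\xi\|^2$. On their sum it is therefore at most $2\kappa^{-3}\|\xi\|^2$. Light entries are short, so statement (3) follows. ∎

### B.3 Proof of Lemma 4.4

Let $B\subset[L]$. Call a light index $k\notin B$ *regular for $B$* if

$$|\langle w_k,w_B\rangle|\le\frac{\|w_B\|}{\kappa\sqrt L}$$

and the projection of $w_k$ onto $\operatorname{span}\{w_i:i\in B\}$ has length at most $1$.

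Work under $P$ and condition on $(s_i)_{i\in B}$. By Lemma 4.3(3) and Markov's inequality, the expected number of irregular light indices is at most $2L/\kappa+2L/\kappa^3\le4L/\kappa$. Put $\epsilon=(\ln\kappa)^{-1/2}$. By (A2), the probability that some $B$ has at least $\epsilon L$ irregular light indices is at most $2^L(4e/(\kappa\epsilon))^{\epsilon L}=e^{-\omega(L)}$.

By (A1) and (2), with $Q$-probability $1-o(1)$, every $B$ has fewer than $\epsilon L$ irregular light indices and $\|w_{[L]}\|^2\le\kappa L\ell$. Fix such a word $s$.

(1) Given a set of light indices, start from the empty set and repeatedly append one of them that is regular for the current set. When this stops, fewer than $\epsilon L$ remain.

Appending $k$ to $B$ changes $\|w_B\|^2$ by $\|w_k\|^2\le2\kappa\ell$, plus a cross term of absolute value at most $2\|w_B\|/(\kappa\sqrt L)$. For large $m$, induction gives $\|w_B\|^2\le3\kappa\ell|B|$ throughout. Each cross term is then at most $2\sqrt{3\ell/\kappa}$ in absolute value, so the result is a chain.

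(2) Let $Y$ be the chain obtained from all light indices, and let $Z$ be a uniformly random subset of $Y$. Then

$$\mathbb E_Z\|w_Z\|^2=\tfrac14\|w_Y\|^2+\tfrac14\sum_{i\in Y}\|w_i\|^2=O(\kappa L\ell).$$

So for both $B=[L]\setminus Z$ and $B=Y\setminus Z$, we have $\|w_B\|^2\le\kappa^{3/2}L\ell$ with probability $1-o(1)$. In that case, all but $\epsilon L$ indices $k\in Z$ satisfy $|\langle w_k,w_B\rangle|\le\kappa^{-1/4}\sqrt\ell$.

Let $p_k$ and $p_k'$ be the probabilities that this bound fails for the two choices of $B$, conditionally on $k\in Z$. We have shown that $\sum_{k\in Y}(p_k+p_k')=o(L)$. For $k\in Z$,

$$\langle w_k,w_{[L]\setminus\{k\}}\rangle=\langle w_k,w_{[L]\setminus Z}\rangle+\langle w_k,w_{Z\setminus\{k\}}\rangle .$$

Given $k\in Z$, the sets $Z\setminus\{k\}$ and $Y\setminus Z$ have the same law. The left side does not depend on $Z$. If its absolute value exceeds $2\kappa^{-1/4}\sqrt\ell$, then $p_k+p_k'\ge1$. This happens for only $o(L)$ indices. ∎

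### B.4 Proof of Lemma 4.5

**Upper bound on $y_i$.** For each fixed $w$, we have $\mathbb Ee^{\langle x,w\rangle-\|w\|^2/2}=1$. By Markov's inequality and a union bound over table $i$, with probability at least $1-1/\ell$,

$$\langle x,w_i\rangle-\|w_i\|^2/2\le\ell+\ln\ell .$$

Since $x=z+\Pi_NM+w_{[L]}$, the left side equals $y_i+\langle w_i,w_{[L]\setminus\{i\}}\rangle$. Lemma 4.4(2) now gives the upper bound.

**Lower bound on $y_i$.** Let $Y$ be a chain, possibly empty, that may depend on $x$. We erase its entries and reconstruct $x$ by $\hat x=w_{[L]\setminus Y}$. This is a function of $(Y,(s_i)_{i\notin Y})$, whose entropy is at most $L\ln2+(L-\mathbb E|Y|)\ell$. Using $\mathbb E[zM^\top]=0$ and $w_Y\perp N$, we have $\mathbb E\|x-\hat x\|^2=Dd+\Gamma$, where

$$\Gamma=\mathbb E\|\Pi_NM\|^2+\mathbb E\big[2\langle z,w_Y\rangle+\|w_Y\|^2\big].$$

Lemma 1.2 and the concavity of the logarithm give

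$$L\ln2+(L-\mathbb E|Y|)\ell\ \ge\ L(\ell-g)-\frac{\Gamma}{2D}.$$

By Lemma 4.3(1) and the definition of a chain, this implies

$$\mathbb E\sum_{i\in Y}(y_i-D\ell)\ge-o(L\sqrt\ell).\tag{5}$$

Take for $Y$ the chain that Lemma 4.4(1) extracts from the light indices with $y_i<D\ell-\delta\sqrt\ell$. When the event of that lemma fails, take $Y=\emptyset$. Then (5) gives $\mathbb E|Y|=o(L)$, which proves the lower bound.

**Lower bound on $\|w_i\|$.** Now extract $Y$ in the same way from the light indices with $\|w_i\|^2<2(1-\delta)\ell$. This chain depends only on $s$. By (1) and (A5), $\mathbb E\|\mathbb E[z\mid s]\|^2\le2DgL$. Also $\|w_Y\|^2=O(\kappa L\ell)$. By Cauchy–Schwarz, $\mathbb E\langle z,w_Y\rangle=O(L\sqrt{\kappa\ell})=o(L\ell)$. Hence (5) gives $(D-1+\delta)\ell\,\mathbb E|Y|\le o(L\ell)$. Since $D\to1$, we conclude that $\mathbb E|Y|=o(L)$. ∎

### B.5 Proof of Proposition 4.2

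Fix $\delta\in(0,1/2)$ and let $I=[D\ell-\delta\sqrt\ell,\ \ell+\delta\sqrt\ell]$. By (2), its length satisfies $|I|\le(2a+2\delta+o(1))\sqrt\ell$.

Let $Y=Y(s)$ be the chain extracted from the light indices with $\|w_i\|^2\ge2(1-\delta)\ell$, or the empty set if the event of Lemma 4.4 fails. Let $\mathcal E$ be the event that at least $(1-\delta)L$ indices $i\in Y$ have $y_i\in I$. By Lemmas 4.3–4.5, $Q(\mathcal E)=1-o(1)$.

Under $P$, condition on $s$ and reveal the variables $y_i$, $i\in Y$, in the order of the chain. Given its predecessors, each is Gaussian with variance at least $D(2(1-\delta)\ell-1)$. Whatever its conditional mean, it lies in $I$ with probability at most $p_\delta+o(1)$, where

$$p_\delta=\operatorname{erf}\!\Big(\frac{a+\delta}{2\sqrt{1-\delta}}\Big).$$

At most $e^{Lh(\delta)}$ subsets of $[L]$ have size at least $(1-\delta)L$. Therefore

$$P(\mathcal E)\le e^{Lh(\delta)}\big(p_\delta+o(1)\big)^{(1-\delta)L}.$$

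By (1) and (A1), $\liminf g\ge-(1-\delta)\ln p_\delta-h(\delta)$. Let $\delta\to0$. ∎

### B.6 Proof of Proposition 5.1

**Parameters.** Put $r=b/\sqrt2$ and $p=\operatorname{erf}(b/2)$, so that $p$ is the standard Gaussian mass of $[-r,r]$. Let $f(t)=-t-\ln(1-t)=\sum_{k\ge2}t^k/k$. Define $\theta\in(0,1)$, $c$ and $\Delta$ by

$$\frac{d'}2\ln\frac1{1-\theta}=\ell+\ln p,\qquad c=\sqrt{d'\theta},\qquad \Delta=\frac{d'}2f(\theta)=\ell+\ln p-\frac{c^2}2 .$$

Then $\theta\asymp\ell/d'$ is bounded away from $1$, $c\asymp\sqrt\ell$, and $\Delta\ge d'\theta^2/4$. If $a<\infty$, then $\theta\sim2\ell/d'$, $c\sim\sqrt{2\ell}$ and $\Delta\sim a\sqrt\ell$. If $a=\infty$, then $\Delta/c\to\infty$. In both cases there is a constant $\gamma>0$ such that, for large $m$,

$$\Delta-cr\ge2\gamma\Delta .\tag{6}$$

Fix such an $m$. Until the last step, $o(\cdot)$ refers to $L\to\infty$.

**Weights.** Fix a unit vector $v_0$ and put $n=d-1$. Write $u_{ij}=(\alpha_{ij},u'_{ij})\in\mathbb R\times\mathbb R^n$, where $\alpha_{ij}$ is the coordinate along $v_0$. For a word $s$, let

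$$\alpha_i=\alpha_{i,s_i},\qquad X_B=L^{-1/2}\sum_{i\in B}u'_{i,s_i},\qquad X=X_{[L]}.$$

Give the word the weight

$$\Omega_s=(1-\theta)^{-n/2}\exp\Big(-\frac{\theta\|X\|^2}{2(1-\theta)}\Big)\prod_{i=1}^L\frac{e^{c\alpha_i-c^2/2}\,\mathbf 1\{|\alpha_i-c|\le r\}}{p}.$$

It has mean $1$. Under the law tilted by $\Omega_s$, the variables $\alpha_i-c$ are independent standard Gaussians conditioned on $[-r,r]$, and $X\sim\mathcal N(0,(1-\theta)I_n)$.

Call $s$ *good* if the following hold for every $B\subset[L]$, where $t=|B|/L$:

$$\big|\|X\|^2-(1-\theta)n\big|\le\eta_L,\qquad\Big|\sum_{i=1}^L(\alpha_i-c)\Big|\le\eta_L,\tag{7}$$

$$\sum_{i\in B}(\alpha_i-c)\le Lr\,t(1-t)+\eta_L,\tag{8}$$

$$\|X_B\|^2\ge nt(1-\theta t)-4\sqrt{nL\,t(1-t)h(t)}-\eta_L.\tag{9}$$

**Claim.** *For a suitable sequence $\eta_L=o(L)$, the word $s$ is good with probability $1-o(1)$ under the tilted law.*

**Proof of Claim.** Condition (7) follows from the law of large numbers.

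For (8), the truncated Gaussian density is symmetric and decreases on $[0,r]$. Its $u$-quantile is therefore at most $r(2u-1)$ for $u\ge1/2$. For $t\le1/2$, the integral of the quantile function over $[1-t,1]$ is thus at most $rt(1-t)$. By symmetry, the same holds for $t\ge1/2$. The empirical quantile function converges in $L^1$, which gives (8) for all $B$ at once.

For (9), write $X_B=tX+\sqrt{t(1-t)}\,G_B$, where $G_B$ is standard Gaussian and independent of $X$. This remains valid under the tilt, which depends on the $u'_{ij}$ only through $X$. Put $k=Lh(t)+\sqrt L$. By (A4) and the Gaussian tail bound, each of the inequalities

$$\|G_B\|^2\ge n-2\sqrt{nk},\qquad\langle X,G_B\rangle\ge-\|X\|\sqrt{2k}$$

fails with probability at most $e^{-k}$. So both hold for all $B$, except with probability $2(L+1)e^{-\sqrt L}$. Expanding $\|X_B\|^2$ and using $\|X\|^2=(1-\theta)n+o(L)\le n$ gives (9). ∎

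**Second moment.** Let $\Xi=m^{-L}\sum_s\Omega_s\mathbf 1\{s\text{ is good}\}$. By the claim, $\mathbb E\Xi=1-o(1)$.

Suppose that $s'$ agrees with $s$ exactly on $B$. Such words form a fraction at most $m^{-|B|}$ of all words. Integrating out the entries of $s'$ outside $B$ gives

$$m^{-|B|}\,\mathbb E[\Omega_{s'}\mid\text{entries of }s]\le\exp\Big(c\sum_{i\in B}(\alpha_i-c)-\Delta|B|\Big)(1-\theta t)^{-n/2}\exp\Big(-\frac{\theta\|X_B\|^2}{2(1-\theta t)}\Big).$$

Suppose that $s$ is good. We use (8), (9), $f(\theta t)\le t^2f(\theta)$ and $\theta\sqrt{d'}\le2\sqrt\Delta$. They bound the logarithm of the right side by

$$L\Big[-(\Delta-cr)\,t(1-t)+\frac4{1-\theta}\sqrt{\Delta\,t(1-t)h(t)}\Big]+o(L).$$

There are at most $e^{Lh(t)}$ sets $B$ of size $tL$. By (6) and the arithmetic–geometric mean inequality, there is a constant $C$, independent of $m$, such that

$$\tfrac1L\ln\mathbb E\Xi^2\le\max_{0\le t\le1}\big[Ch(t)-\gamma\Delta\,t(1-t)\big]+o(1)\le\zeta+o(1),\qquad\zeta=Ce^{-\gamma\Delta/(2C)}.$$

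For the last inequality, reduce to $t\le1/2$ by symmetry, and use $h(t)\le t\ln(e/t)$ and $t(1-t)\ge t/2$. By Cauchy–Schwarz, a good word exists with probability at least $e^{-\zeta L-o(L)}$.

**Concentration.** The function

$$F(U)=\min_s\big\|L^{-1/2}M(s)-\sqrt{d/\theta}\;v_0\big\|$$

is 1-Lipschitz in $U$. If a good word exists, then (7) and $c\sqrt L=\sqrt{d\theta}$ give

$$F^2\le d\big(\theta^{-1/2}-\theta^{1/2}\big)^2+d(1-\theta)+o(L)=d(1-\theta)/\theta+o(L).$$

The lower tail in (A3) then forces $\mathbb EF\le\sqrt{d/\theta}\,(\sigma+o(1))$, where

$$\sigma=\sqrt{1-\theta}+\sqrt{2\zeta\theta/d'} .$$

For large $m$ we have $\sigma<1$. By the upper tail in (A3), with probability $1-o(1)$ some sum forms an acute angle with $v_0$ whose sine is at most $\sigma+o(1)$. By rotation invariance, $\mathbb E_UJ(S_U)\ge\sqrt{1-\sigma^2}-o(1)$. Hence some $U$ satisfies

$$\lambda(U)\le\ell+d'\ln\sigma+o(1)\le-\ln p+c\sqrt{2\zeta/(1-\theta)}+o(1).$$

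For the quantization error, multiply the entries by $\sqrt{\theta/L}$. The distance from $\sqrt d\,x/\|x\|$ to the nearest sum then has the law of $\sqrt\theta F$. Moreover, $\mathbb E(\|x\|-\sqrt d)^2=O(1)$ and $\operatorname{Var}F\le1$. So the error per coordinate, averaged over $U$, is at most $\sigma^2+o(1)$, which gives the same bound.

Finally, let $m\to\infty$. Since $c=O(\sqrt\ell)$ and $\zeta=e^{-\Omega(\sqrt\ell)}$, we have $c\sqrt\zeta\to0$. ∎

### B.7 Proof of Theorem 3.2

By passing to subsequences, it suffices to treat sequences with $\ell^{3/2}/d'\to a\in[0,\infty]$. Lemmas 1.2 and 4.1 show that both versions of $\lambda^*$ are nonnegative.

Suppose that $a<\infty$. For each $m$, choose $L\ge m$ and a table system with loss at most $\lambda^*+1/m$. For the angular version, take $L$ so large that Lemma 4.1 increases the loss by at most $1/m$. Proposition 4.2 then gives $\liminf\lambda^*\ge-\ln\operatorname{erf}(a/2)$.

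Suppose that $a>0$. Letting $b\uparrow a$ in Proposition 5.1 gives $\limsup\lambda^*\le-\ln\operatorname{erf}(a/2)$. Together, these bounds show that $e^{-\lambda^*}\to\operatorname{erf}(a/2)$ for every $a\in[0,\infty]$. ∎

### B.8 Proof of Proposition 6.1

The projection of a uniform unit vector onto a block has mean length at most $1/\sqrt L$, and its direction is uniform and independent of its length. So $J(S_U)$ is at most the largest $J$ of a set of $m$ points on $\mathbb S^{d'-1}$.

Let $W$ be a coordinate of a uniform point on that sphere. Its density is at most $\sqrt{d'}(1-t^2)^{(d'-3)/2}$. We apply the bound $\int_y^1(1-t^2)^kdt\le(1-y^2)^{k+1}/(2y(k+1))$ twice. For $y\in(0,1)$, this gives

$$J(S_U)\le y+m\,\mathbb E(W-y)_+\le y+\frac{m\sqrt{d'}\,(1-y^2)^{(d'+1)/2}}{y^2(d'^2-1)} .$$

Choose $y$ so that $(1-y^2)^{d'/2}=\sqrt\ell/m$. Then $y^2d'\asymp\ell$ and $y$ is bounded away from $1$. The last term is $O(1/(yd'))$, so $J(S_U)^2\le y^2+O(1/d')$. Substituting this into Definition 3.1 proves the proposition. ∎

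### B.9 Proof of Corollary 6.2

We may assume that the mean squared error is finite. For each value of the shared randomness, define a table system by $u_{ij}=d\,\mathbb E_q[q\,T_{ij}(q)]$. The orthogonal projection of $K(\cdot,v)$ onto the linear functions of $q$ is $\langle q,\hat v\rangle$, where $\hat v=\alpha(v)M(s(v))$. Unbiasedness gives $\mathbb E[\hat v\mid v]=v$. Hence

$$d\cdot\mathbb E\big(K(q,v)-\langle q,v\rangle\big)^2\ge\mathbb E\|\hat v-v\|^2=\mathbb E\|\hat v\|^2-1 .$$

Let $J_*=\sup_UJ(S_U)$. The function $v\mapsto\max_{u\in S_U}\langle u,v\rangle$ is 1-Lipschitz, so its variance is $O(1/d)$ by the Poincaré inequality on the sphere. Applying this at $v$ and at $-v$ gives $\mathbb E\max_{u\in S_U}\langle u,v\rangle^2\le J_*^2+O(d^{-1/2})$. By Cauchy–Schwarz,

$$1=\big(\mathbb E\langle\hat v,v\rangle\big)^2\le\mathbb E\|\hat v\|^2\,\big(J_*^2+O(d^{-1/2})\big).$$

By Definition 3.1, $\limsup_LJ_*^2=1-(e^{-\lambda^*}m)^{-2/d'}$, and the corollary follows. ∎
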